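\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\Vert #1\Vert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[A direct error estimate for the control of the Burgers equation]{A direct proof of finite element error estimates for an optimal control problem with the steady Burgers equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Merino's error estimates for the piecewise linear approximation of a box-constrained control problem for the steady one-dimensional Burgers equation. Let a locally optimal control be small relative to the viscosity, satisfy the second-order sufficient condition, and be continuous. Then all nearby discrete local solutions lie within $Ch^{3/2}$ of it in $L^2$. This gives both of Merino's estimates, $o(h)$ and $O(h^{3/2})$, and the second no longer needs a piecewise $C^2$ control. Continuity is automatic when the control acts on the whole interval. For a proper subinterval it can fail, and then the $o(h)$ estimate is false. The proof uses no discrete adjoint state, no Aubin--Nitsche argument and no argument by contradiction.
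\end{abstract}

\maketitle

\section{Introduction}

This note concerns the discretization, by continuous piecewise linear states and controls, of the problem
\[
\mathbf{(P)}\quad\left\{
\begin{aligned}
&\min\ J(y,u)=\tfrac12\norm{y-y_d}_{L^2(0,1)}^2+\tfrac\lambda2\norm{u}_{L^2(0,1)}^2\\
&\text{subject to}\quad -\nu y''+yy'=Bu\ \text{ in }(0,1),\quad y(0)=y(1)=0,\quad \alpha\le u\le\beta,
\end{aligned}\right.
\]
where $B$ is the indicator function of an open interval $\omega\subset(0,1)$. Let $\bar u$ be a local solution with $\norm{B\bar u}_{L^2}<\nu^2$ which satisfies a second-order sufficient condition. The main theorem of Merino \cite[Theorem 10]{merino} states that discrete local solutions which converge to $\bar u$ do so with $L^2$ error $o(h)$. If $\bar u$ is also continuous and $C^2$ on finitely many pieces, the error is $O(h^{3/2})$ \cite[Theorem 11]{merino}.

The order $o(h)$ had been obtained for semilinear equations by Casas \cite{casas}, and the order $h^{3/2}$ for linear--quadratic problems with piecewise $C^2$ controls by R\"osch \cite{roesch}. Merino combines their methods with the analysis of the Navier--Stokes equations in \cite{cmr}. He proves $H^1$ error estimates for the state and the adjoint state, upgrades both to $L^2$ by duality, and then argues by contradiction with weak limits of normalized errors. The last part can be replaced by the abstract theorem of Casas and Tr\"oltzsch \cite{ct}; see \cite{cnr} for an extension. That route still needs the second-order analysis of the reduced cost and an error estimate for its discrete gradient, in addition to the proof of the abstract theorem.

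Our proof is a direct estimate, shortened by three observations. First, the discrete optimality condition can be kept in primal form and paired with the continuous adjoint state, so the discrete adjoint never appears. Second, in one dimension the nodal interpolant is the Ritz projection. Testing with it gives an $L^2$ stability bound, which supplies all the finite element theory that we need. Third, the truncation of an $H^2$ function is a difference of convex functions. This gives the interpolation order $h^{3/2}$ with no hypothesis on the active set, so one argument proves both theorems.

The ingredients have precedents. Inserting an approximation of $\bar u$ in the discrete variational inequality goes back to Falk \cite{falk}. The splitting in Lemma \ref{l:growth} is the usual one for strongly active sets \cite{dhpy,tro}. The identity \eqref{eq:ritz} is classical. That truncation preserves bounded variation of the derivative is known \cite{savare}, and bounded variation of $\bar u'$ is a familiar hypothesis in the control of ordinary differential equations \cite{dhv}. The cellwise bound for the gradient in Lemma \ref{l:interp} follows \cite[Lemma 4.4]{casas} and \cite{merino}. None of the results of these papers is used without proof.

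One hypothesis has to be made explicit. Theorem 10 of \cite{merino} is stated for any $\omega$, but its proof uses the Lipschitz continuity of $\bar u$, which is derived there for $\omega=(0,1)$ \cite[Remark 2]{merino}. We allow any $\omega$ and assume that $\bar u$ is continuous. Nothing is lost by this: we show that the $o(h)$ estimate fails whenever $\bar u$ is discontinuous.

Sections \ref{s:problem} and \ref{s:opt} set up the problem and its optimality conditions. Section \ref{s:fem} contains the stability bound, and Section \ref{s:main} the error estimate. Section \ref{s:ex}, which is not needed for the proof, shows that the continuity hypothesis and the exponent $3/2$ are both sharp.

\section{The control problem}\label{s:problem}

The data are $\nu,\lambda>0$, $\alpha<\beta$ and $y_d\in L^2(0,1)$, and $U_{ad}=\{u\in L^2(0,1):\alpha\le u\le\beta\}$. The discrete controls of \cite{merino} vanish on the boundary, so they exist only if $\alpha\le0\le\beta$, which we assume. We write $(\cdot,\cdot)$ and $\norm\cdot$ for the scalar product and norm of $L^2(0,1)$, and $\norm\cdot_1$, $\norm\cdot_\infty$ for the $L^1$ and $L^\infty$ norms. Recall that
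\[
\norm\varphi\le\norm\varphi_\infty\le\tfrac12\norm{\varphi'}\qquad\forall\varphi\in H_0^1(0,1).
\]

\subsection{The state equation}
Let $X$ be a closed subspace of $H_0^1(0,1)$. We call $y\in X$ a \emph{state of $u$ in $X$} if
\begin{equation}\label{eq:state}
\nu(y',\varphi')-\tfrac12(y^2,\varphi')=(Bu,\varphi)\qquad\forall\varphi\in X.
\end{equation}
For $X=H_0^1(0,1)$ this is the weak form of the Burgers equation. Taking $\varphi=y$ and using $(y^2,y')=0$, we find that
\begin{equation}\label{eq:apriori}
\norm{Bu}\le2\nu^2\quad\Longrightarrow\quad\norm{y'}\le\nu\ \text{ and }\ \norm y_\infty\le\nu/2.
\end{equation}
Every linear equation below involves the form
\[
A_c(w,\varphi)=\nu(w',\varphi')-(cw,\varphi')
\]
with a coefficient $c$ such that $\norm c_\infty\le\nu/2$. For such $c$,
\begin{equation}\label{eq:coercive}
A_c(w,w)\ge\tfrac\nu2\norm{w'}^2\qquad\forall w\in H_0^1(0,1),
\end{equation}
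so these equations are uniquely solvable by the Lax--Milgram theorem.

\subsection{Local solutions}
A \emph{local solution} is a feasible pair which minimizes $J$ among the feasible pairs in some neighbourhood of it in $H_0^1(0,1)\times L^2(0,1)$. We fix a local solution $(\bar y,\bar u)$ of $\mathbf{(P)}$ with
\begin{equation}\label{eq:small}
\norm{B\bar u}\le\nu^2.
\end{equation}
With strict inequality, this is the standing assumption of \cite{merino}. The letter $C$ denotes constants which depend only on the data and on this solution.

\section{Optimality conditions}\label{s:opt}

\subsection{First-order necessary conditions}
One lemma serves for both the continuous and the discrete problem.

\begin{lemma}\label{l:first}
Let $U\subset L^2(0,1)$ be convex. Let $(y,u)$ minimize $J$ locally among the controls in $U$ and their states in $X$, and let $\norm{Bu}\le2\nu^2$. Suppose that $u-v\in U$ and that $z\in X$ solves $A_y(z,\varphi)=(Bv,\varphi)$ for all $\varphi\in X$. Then
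\[
(y-y_d,z)+\lambda(u,v)\le0.
\]
\end{lemma}

\begin{proof}
The derivative of the left side of \eqref{eq:state} at $y$ is $A_y$, which is coercive by \eqref{eq:apriori} and \eqref{eq:coercive}. The implicit function theorem gives states $y-tz+o(t)$ of the controls $u-tv$. For small $t\ge0$ these pairs are feasible, so the derivative of $J$ along them at $t=0$ is nonnegative.
\end{proof}

Define the linearized state $Sv$ and the adjoint state $\bar p$ in $H_0^1(0,1)$ by
\begin{equation}\label{eq:adjoint}
A_{\bar y}(Sv,\varphi)=(Bv,\varphi),\qquad A_{\bar y}(\varphi,\bar p)=(\bar y-y_d,\varphi)\qquad\forall\varphi\in H_0^1(0,1).
\end{equation}
Since $\nu\bar y''=\bar y\bar y'-B\bar u$ and $-\nu\bar p''=\bar y\bar p'+\bar y-y_d$, both $\bar y$ and $\bar p$ belong to $H^2(0,1)\subset C^1([0,1])$. From \eqref{eq:coercive} and $\nu(Sv)''=(\bar y\,Sv)'-Bv$ we get
\begin{equation}\label{eq:S}
\norm{(Sv)'}\le C\norm{Bv}_1,\qquad\norm{(Sv)''}\le C\norm v.
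\end{equation}

Put $d=\lambda\bar u+B\bar p$. By \eqref{eq:adjoint}, $(\bar y-y_d,Sv)=(B\bar p,v)$, so Lemma \ref{l:first} says that $(d,u-\bar u)\ge0$ for all $u\in U_{ad}$. Let $P$ be the projection of $\mathbb R$ onto $[\alpha,\beta]$. As $P(0)=0$, the pointwise form of this inequality is
\begin{equation}\label{eq:proj}
\bar u=B\,P(-\bar p/\lambda),\qquad d\,(u-\bar u)\ge0\ \text{ a.e. for every }u\in U_{ad}.
\end{equation}
In particular, $\bar u$ is continuous if $\omega=(0,1)$.

\subsection{Second-order sufficient conditions}
The second derivative of the Lagrangian is the quadratic form
\[
Q(v)=\lambda\norm v^2+\big((1+\bar p')Sv,Sv\big).
\]
For $\tau>0$ let $\Omega_\tau=\{x:|\bar p(x)+\lambda\bar u(x)|>\tau\}$. The cone $C^\tau_{\bar u}$ consists of the $v\in L^2(0,1)$ with $v=0$ on $\Omega_\tau$, $v\ge0$ where $\bar u=\alpha$, and $v\le0$ where $\bar u=\beta$. The second-order condition is that, for some $\tau,\delta>0$,
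\begin{equation}\label{eq:ssc}
Q(v)\ge\delta\norm v^2\qquad\forall v\in C^\tau_{\bar u}.
\end{equation}
This is condition (13) of \cite{merino}, because $-2(ww',\bar p)=(\bar p'w,w)$.

\begin{lemma}\label{l:growth}
Assume \eqref{eq:ssc} and let $\mu=\min\{\delta,\lambda\}$. There is $r_0>0$ such that
\[
(d,e)+Q(e)\ge\mu\norm e^2\qquad\text{whenever }\bar u+e\in U_{ad}\text{ and }\norm e\le r_0.
\]
\end{lemma}

\begin{proof}
Write $e=e_0+e_1$, where $e_1=e$ on $\Omega_\tau$ and $e_1=0$ elsewhere. Then $e_0\in C^\tau_{\bar u}$, so \eqref{eq:ssc} and \eqref{eq:S} give
\[
Q(e)=Q(e_0)+\lambda\norm{e_1}^2+\big((1+\bar p')Se_1,S(e+e_0)\big)\ge\mu\norm e^2-C\norm{Be_1}_1\norm e.
\]
Since $de\ge0$ a.e. and $|d|>\tau$ on $\omega\cap\Omega_\tau$, we also have $(d,e)\ge\tau\norm{Be_1}_1$. Take $r_0=\tau/C$.
\end{proof}

The proof is unchanged if $\Omega_\tau$ is defined as $\{|d|>\tau\}$.

\section{Finite element approximation of the Burgers equation}\label{s:fem}

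Divide $[0,1]$ into closed cells $I_1,\dots,I_n$ of length $h=1/n$. Let $V_h\subset H_0^1(0,1)$ consist of the functions which are affine on each cell, and let $\Pi_h$ be nodal interpolation. We use the standard bound $\norm{w-\Pi_hw}\le h^2\norm{w''}$ for $w\in H^2(0,1)$. On each cell, $(\Pi_hw)'$ is the mean value of $w'$. Hence
\begin{equation}\label{eq:ritz}
\big((w-\Pi_hw)',\varphi'\big)=0\qquad\forall w\in H_0^1(0,1),\ \varphi\in V_h.
\end{equation}

\begin{lemma}\label{l:stab}
Let $\norm c_\infty\le\nu/2$ and $M\ge0$. If $w\in H_0^1(0,1)$ satisfies $A_c(w,\varphi)\le M\norm{\varphi'}$ for all $\varphi\in V_h$, then
\[
\norm w\le2\norm{w-\Pi_hw}+2M/\nu.
\]
\end{lemma}

\begin{proof}
Take $\varphi=\Pi_hw$. By \eqref{eq:ritz},
\[
\nu\norm{\varphi'}^2=A_c(w,\varphi)+(cw,\varphi')\le\big(M+\tfrac\nu2\norm w\big)\norm{\varphi'}.
\]
Therefore $\norm w\le\norm{w-\varphi}+\norm{\varphi'}\le\norm{w-\varphi}+M/\nu+\frac12\norm w$.
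\end{proof}

As a first application, let $y_h$ be a state of $u$ in $V_h$, where $\norm{u-\bar u}\le\nu^2$. Then \eqref{eq:apriori} applies to $y_h$. Subtracting the equations for $y_h$ and $\bar y$ gives
\begin{equation}\label{eq:diff}
A_{(y_h+\bar y)/2}(y_h-\bar y,\varphi)=\big(B(u-\bar u),\varphi\big)\qquad\forall\varphi\in V_h.
\end{equation}
Since $\Pi_hy_h=y_h$ and $\bar y\in H^2(0,1)$, Lemma \ref{l:stab} yields
\begin{equation}\label{eq:stateerr}
\norm{y_h-\bar y}\le C\big(h^2+\norm{u-\bar u}\big).
\end{equation}

\section{Numerical approximation of the control problem}\label{s:main}

With $U_{ad,h}=U_{ad}\cap V_h$, the discrete problem of \cite{merino} is
\[
\mathbf{(P_h)}\qquad\min J(y,u)\quad\text{over }u\in U_{ad,h}\text{ and states }y\text{ of }u\text{ in }V_h.
\]
We shall compare its solutions with $\Pi_h\bar u$, which belongs to $U_{ad,h}$ by \eqref{eq:proj}.

\begin{lemma}\label{l:interp}
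If $\bar u$ is continuous, then $\eta=\bar u-\Pi_h\bar u$ satisfies
\[
\norm\eta_1\le Ch^2,\qquad\norm\eta\le Ch^{3/2},\qquad|(d,\eta)|\le Ch^3.
\]
\end{lemma}

\begin{proof}
Let $q=-\bar p/\lambda$ and $g(x)=\int_0^x(x-t)|q''(t)|\,dt$. Both $g$ and $g+q$ are convex and Lipschitz, and
\[
P(q)=\beta+\max\{g+q,\,g+\alpha\}-\max\{g+q,\,g+\beta\}.
\]
The two maxima are also convex and Lipschitz, so their derivatives are monotone and bounded. The continuous function $\bar u=B\,P(q)$ is therefore Lipschitz, and $\bar u'=B\,(P(q))'$ has a representative of bounded variation. Its oscillations $m_i$ on the cells $I_i$ satisfy $\sum_im_i\le C$. On $I_i$ we have $|\eta'|\le m_i$, and so $|\eta|\le hm_i$. This gives $\norm\eta_1\le h^2\sum_im_i\le Ch^2$ and $\norm\eta^2\le h^3\sum_im_i^2\le Ch^3$.

Now take a cell on which $\eta\not\equiv0$. There $\bar u$ is continuous and not constant, so $\bar u(s)\notin\{0,\alpha,\beta\}$ at some point $s$ of the cell. By \eqref{eq:proj}, $q(s)\in[\alpha,\beta]$. Hence, on this cell,
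\[
|d|=\lambda B\,|P(q)-q|\le\lambda|q(s)-q|\le h\norm{\bar p'}_\infty.
\]
It follows that $|(d,\eta)|\le Ch\norm\eta_1\le Ch^3$.
\end{proof}

\subsection{Derivation of the order of convergence}

\begin{theorem}\label{t:main}
Let $(\bar y,\bar u)$ be a local solution of $\mathbf{(P)}$ satisfying \eqref{eq:small} and \eqref{eq:ssc}. Suppose that $\bar u$ is continuous, as is always the case when $\omega=(0,1)$. Then there are $r,C>0$, independent of $h$, such that every local solution $(\bar y_h,\bar u_h)$ of $\mathbf{(P_h)}$ with $\norm{\bar u_h-\bar u}\le r$ satisfies
\[
\norm{\bar u_h-\bar u}\le Ch^{3/2}.
\]
In particular, if local solutions $\bar u_h$ converge to $\bar u$ in $L^2(0,1)$, then $\norm{\bar u_h-\bar u}/h\to0$.
\end{theorem}

\begin{proof}
Put
\[
e=\bar u_h-\bar u,\qquad\rho=\norm e,\qquad v=\bar u_h-\Pi_h\bar u=e+\eta,\qquad\xi=\bar y_h-\bar y,\qquad z=Se,
\]
and suppose that $\rho\le\min\{1,\nu^2,r_0\}$. Then \eqref{eq:apriori} holds for $\bar y_h$. Let $z_h\in V_h$ solve
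\begin{equation}\label{eq:zh}
A_{\bar y_h}(z_h,\varphi)=(Bv,\varphi)\qquad\forall\varphi\in V_h.
\end{equation}
By \eqref{eq:coercive}, $\norm{z_h'}\le C\norm v$.

\emph{Step 1: the discrete optimality condition.} Lemma \ref{l:first}, with $X=V_h$ and $U=U_{ad,h}$, gives
\[
(\bar y-y_d,z_h)+(\xi,z_h)+\lambda(\bar u+e,v)\le0.
\]
Let $\theta=\bar p-\Pi_h\bar p$. We rewrite the first term using \eqref{eq:adjoint}, then \eqref{eq:zh} and \eqref{eq:ritz}:
\begin{align*}
(\bar y-y_d,z_h)=A_{\bar y}(z_h,\bar p)
&=(\xi z_h,\bar p')+A_{\bar y_h}(z_h,\Pi_h\bar p)+A_{\bar y_h}(z_h,\theta)\\
&=(\xi z_h,\bar p')+(Bv,\bar p-\theta)+\big((\bar y_hz_h)',\theta\big).
\end{align*}
Since $\norm\theta\le Ch^2$ and $\norm{(\bar y_hz_h)'}\le C\norm v$, we obtain
\begin{equation}\label{eq:key}
(d,v)+\lambda(e,v)+\big((1+\bar p')\xi,z_h\big)\le\big(Bv-(\bar y_hz_h)',\theta\big)\le Ch^2\norm v.
\end{equation}

\emph{Step 2: $\xi$ and $z_h$ are close to $z$.} Subtract $A_{\bar y}(z,\varphi)=(Be,\varphi)$ from \eqref{eq:diff} and from \eqref{eq:zh}. For all $\varphi\in V_h$ this gives
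\[
A_{(\bar y_h+\bar y)/2}(\xi-z,\varphi)=\tfrac12(\xi z,\varphi'),\qquad
A_{\bar y_h}(z_h-z,\varphi)=(\xi z,\varphi')+(B\eta,\varphi).
\]
By \eqref{eq:stateerr} and \eqref{eq:S}, $\norm{\xi z}\le\norm\xi\norm z_\infty\le C(h^2+\rho)\rho$. By Lemma \ref{l:interp}, $|(B\eta,\varphi)|\le\norm\eta_1\norm\varphi_\infty\le Ch^2\norm{\varphi'}$. The interpolation errors of $\xi-z$ and $z_h-z$ are those of $-\bar y-z$ and $-z$, which are at most $Ch^2$ by \eqref{eq:S}. Lemma \ref{l:stab} therefore yields
\[
\norm{\xi-z}+\norm{z_h-z}\le C(h^2+\rho^2).
\]

\emph{Step 3: conclusion.} On the left of \eqref{eq:key}, replace $\xi$ and $z_h$ by $z$. By Step 2 and $\norm z\le C\rho$, the change is at most $C(h^2+\rho^2)(h^2+\rho)$. Next replace $v$ by $e$. By Lemma \ref{l:interp}, the change is $|(d+\lambda e,\eta)|\le C(h^3+h^{3/2}\rho)$. The left side has become $(d,e)+Q(e)$, while on the right $\norm v\le\rho+Ch^{3/2}$. Since $h,\rho\le1$, Lemma \ref{l:growth} gives
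\[
\mu\rho^2\le(d,e)+Q(e)\le C_1\big(h^3+h^{3/2}\rho+\rho^3\big),
\]
with $C_1$ independent of $h$ and $\bar u_h$. Set $r=\min\{1,\nu^2,r_0,\mu/(2C_1)\}$. For $\rho\le r$ the cubic term is absorbed by the left side, and Young's inequality gives $\rho^2\le Ch^3$.
\end{proof}

\begin{remark}
Assumptions 1 and 2 of \cite{merino}, a bound on the discrete controls and piecewise $C^2$ regularity, were not needed. If $\omega=(0,1)$, one may also let the discrete controls be nonzero on the boundary. The same proof then works for all $\alpha<\beta$.
\end{remark}

\section{Sharpness and examples}\label{s:ex}

We first check that Theorem \ref{t:main} covers every case in which the conclusion of \cite[Theorem 10]{merino} is true.

\begin{proposition}\label{p:jump}
If $\bar u$ has no continuous representative, there is $\kappa>0$ such that $\norm{v_h-\bar u}\ge\kappa h^{1/2}$ for all small $h$ and all $v_h\in V_h$.
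\end{proposition}

\begin{proof}
By \eqref{eq:proj}, $\bar u$ jumps at an endpoint $s\in(0,1)$ of $\omega$, and near $s$ it is Lipschitz on each side. Take a cell $I_i$ containing $s$. By symmetry we may assume that its right half lies to the right of $s$. The cell $I_{i-1}$ lies to the left of $s$. An affine function is bounded on a cell by $Ch^{-1/2}$ times its $L^2$ norm on either half. Apply this to $v_h-\bar u(s+)$ on $I_i$ and to $v_h-\bar u(s-)$ on $I_{i-1}$, and evaluate at the common node. We get
\[
0<|\bar u(s+)-\bar u(s-)|\le Ch^{-1/2}\norm{v_h-\bar u}+Ch.\qedhere
\]
\end{proof}

We end with a problem whose solution is known. Let $\nu=\lambda=1$ and $\beta=-\alpha=2/9$. Each $u\in U_{ad}$ has a state in each $X$. Indeed, the map $y\mapsto w$ defined by $(w',\varphi')=\frac12(y^2,\varphi')+(Bu,\varphi)$ for $\varphi\in X$ is a contraction of $\{y\in X:\norm{y'}\le1\}$. By \eqref{eq:apriori} the feasible set of $\mathbf{(P_h)}$ is compact, so there is a global solution $(\bar y_h,\bar u_h)$. Define
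\[
\bar p=-x(1-x),\qquad\bar u=B\min\{x(1-x),2/9\},\qquad y_d=\bar y+\bar p''+\bar y\bar p',
\]
where $\bar y$ is a state of $\bar u$ in $H_0^1(0,1)$. Then $\bar p$ is the adjoint state and \eqref{eq:proj} holds. Condition \eqref{eq:ssc} holds with $\delta=1$, since $1+\bar p'=2x\ge0$.

For $(y,u)\in H_0^1(0,1)\times U_{ad}$, let $R(\varphi)$ be the left side of \eqref{eq:state} minus the right side. With $\xi=y-\bar y$ and $e=u-\bar u$, the adjoint equation gives
\[
J(y,u)-J(\bar y,\bar u)=R(\bar p)+(d,e)+\tfrac12\norm e^2+\tfrac12\big((1+\bar p')\xi,\xi\big)\ge R(\bar p)+\tfrac12\norm e^2.
\]
For feasible pairs of $\mathbf{(P)}$ we have $R=0$, so $(\bar y,\bar u)$ is a global solution. For feasible pairs of $\mathbf{(P_h)}$, \eqref{eq:ritz} and \eqref{eq:apriori} give $|R(\bar p)|=|(yy'-Bu,\bar p-\Pi_h\bar p)|\le Ch^2$. The nodal interpolants $u_h$ of the piecewise Lipschitz function $\bar u$ are admissible and converge to $\bar u$ in $L^2(0,1)$. Their states $y_h\in V_h$ converge to $\bar y$ in $L^2(0,1)$ by \eqref{eq:stateerr}. Hence
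\[
\tfrac12\norm{\bar u_h-\bar u}^2\le J(y_h,u_h)-J(\bar y,\bar u)+Ch^2\longrightarrow0.
\]
As $\norm{Bu}\le2/9<\nu^2$ on $U_{ad}$, all the hypotheses of \cite[Theorem 10]{merino} hold, for any $\omega$.

For $\omega=(0,1/3)$, the control $\bar u$ jumps from $2/9$ to $0$ at $x=1/3$. By Proposition \ref{p:jump} the error is not $o(h)$, so the continuity hypothesis cannot be omitted.

For $\omega=(0,1)$, take $n\equiv1\pmod3$, so that the point $1/3$ divides its cell in the ratio $1:2$. On this cell $\bar u=\frac29+\frac13\min\{x-\frac13,0\}+O(h^2)$. By scaling, its $L^2$ distance from the affine functions on the cell is at least $\kappa h^{3/2}-Ch^{5/2}$ for some $\kappa>0$. The exponent in Theorem \ref{t:main} therefore cannot be raised.

\end{document}
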